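\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\zh}{z_{k+\frac12}}
\newcommand{\zout}{z_{\mathrm{out}}}
\newcommand{\Prox}{\mathrm{Prox}}

\title{Mirror-Free Mirror Prox via Riemann Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Vyas and Bullins (2026) for
\emph{mirror-free} mirror prox (MFMP) under operator relative smoothness. The
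updates bound the regret by two left Riemann sums along the iterates, and a left
Riemann sum of a monotone operator is at most its line integral. No potential
function is tracked, and a Bregman divergence appears only in the final bound.
The argument also improves the error term given by the original proof and covers
relatively Lipschitz operators. Finally, we account for a factor by which the
original statement and its proof differ.
\end{abstract}

\section{Introduction}

Monotone variational inequalities (VIs) give a common description of convex
minimization, zero-sum games and many equilibrium problems. For a convex set
$\cz\subseteq\R^d$, a monotone operator $F:\cz\to\R^d$ and a tolerance
$\epsilon>0$, the task is to produce $z^*\in\cz$ with
\begin{equation}\label{eq:vi}
  \ang{F(z),z^*-z}\le\epsilon\qquad\forall z\in\cz.
\end{equation}
For instance, the convex-concave problem $\min_x\max_y f(x,y)$ corresponds to
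$F=(\nabla_xf,-\nabla_yf)$.

Mirror prox \citep{nemirovski} solves \eqref{eq:vi} at the rate $O(K^{-1})$ with
the help of a mirror map $\phi$. The MFMP algorithm of \citet{vb} replaces
$\nabla\phi$ by an operator $H$ that need not be a gradient. Their main result,
Theorem~3.2, says that if $F$ is $L$-smooth relative to $H$, then the rate
persists up to an error governed by bounds $\delta_1$ and $\delta_2$ on the loop
integrals of $LH-F$ and $H$. To prove it, they extend the calculus of Bregman
divergences to operators.

We show that \emph{this calculus can be skipped}. Our contributions are the
following.
\begin{itemize}
  \item We bound the regret of MFMP by two Riemann sums, with no assumption on
  $F$ or $H$ (Lemma~\ref{lem:sums}). The convergence theorem then follows from
  one chain of inequalities (Theorem~\ref{thm:smooth}). The whole argument is
  the first two proofs of Appendix~\ref{app:alg}.
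  \item We need the loop bounds only on triangles, and we obtain the error
  $\delta_1+L\delta_2$ where the original proof gives $\delta_1+3L\delta_2$.
  \item The original theorem is printed with a different error,
  $\delta_1/L+3\delta_2$. We derive this form as well, from its stated
  hypothesis on all closed curves (Corollary~\ref{cor:printed}). If only simple
  closed curves are meant, we show that the printed form can fail, and that for
  continuous operators this happens only in the plane with $L>1$
  (Section~\ref{sec:examples}).
\end{itemize}

\subsection{Applications}

Since Lemma~\ref{lem:sums} assumes nothing about the operators, it can be used
under other conditions. We apply it to recover the guarantee for relatively
Lipschitz operators \citep[Theorem~3.3]{vb} with the same constant. For
$H=\nabla\phi$ this is the rate of \citet{cst}, which includes the classical
case of a Lipschitz operator and a strongly convex mirror map. We do not treat
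the strongly monotone variant of the algorithm.

\subsection{Related Work}

Relative smoothness of functions was developed by \citet{bdx}, \citet{bbt} and
\citet{lfn}. The shortest earlier analysis of mirror prox under this condition
that we know of is that of \citet[Lemma~2 and Proposition~1]{cst}, which requires
$F$ and $H$ to be gradients. It derives relative Lipschitzness from relative
smoothness, expands both updates by the three-point identity \citep{ct}, and
telescopes a divergence. For general operators, the only earlier proof we know
is that of \citet{vb}. It establishes a three-point identity with a loop term,
applies it to $H$ and to $LH-F$, compares the divergences of these two operators,
and telescopes. Both proofs introduce six divergence terms per iteration and then
cancel or discard them. We introduce none. We do keep their choice of test points
in the two updates, which goes back to \citet{nemirovski}, and we take the
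operator $LH-F$ from \citet{vb}.

Our tools are classical. The sums we use are the ones that define cyclic
monotonicity \citep{rockafellar}. Integrals of monotone operators along polygonal
paths, including the bound \eqref{eq:lower} below, were studied by
\citet{romano}. \citet{gm} used that bound, together with integrals around
triangles, to study regret in monotone games, and \citet{sfj} relate the regret
of mirror descent against a deviation map to the circulation of its displacement
field. Reading an explicit step as an implicit step for a modified operator, as
we do with the first update, is the idea behind warped resolvents and nonlinear
forward-backward splitting \citep{bc,giselsson}. What we add is
Lemma~\ref{lem:sums} and its use in place of a potential argument.

\section{Preliminaries}\label{sec:prelims}

Throughout, $\cz\subseteq\R^d$ is convex, operators map $\cz$ to $\R^d$, and
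$L>0$.

\begin{definition}[Line integral and Riemann sum]
For an operator $A$ and $a,b\in\cz$, let
$\int_a^bA=\int_0^1\ang{A(a+t(b-a)),b-a}\,dt$. For a polygonal path
$P=(p_0,\dots,p_n)$ in $\cz$, let
\[
  \int_PA=\sum_{i=1}^n\int_{p_{i-1}}^{p_i}A,
  \qquad
  S_A(P)=\sum_{i=1}^n\ang{A(p_{i-1}),p_i-p_{i-1}}.
\]
\end{definition}

\begin{definition}[Monotonicity]
An operator $A$ is monotone if $\ang{A(b)-A(a),b-a}\ge0$ for all $a,b\in\cz$.
\end{definition}

For monotone $A$, the integrand of $\int_a^bA$ is nondecreasing in $t$. It is
therefore integrable and at least its value at $t=0$, so that
\begin{equation}\label{eq:lower}
  S_A(P)\le\int_PA.
\end{equation}

The next three notions are those of \citet{vb}.

\begin{definition}[Generalized Bregman divergence]
For $a,b\in\cz$, let $\omega_H(b,a)=\int_a^bH-\ang{H(a),b-a}$.
\end{definition}

\begin{definition}[Operator relative smoothness]
$F$ is $L$-relatively smooth with respect to $H$ if $\Delta:=LH-F$ is monotone.
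\end{definition}

\begin{definition}[Operator relative Lipschitzness]\label{def:lip}
Let $H$ be integrable along segments. $F$ is $L$-relatively Lipschitz with
respect to $H$ if, for all $a,b,c\in\cz$,
\[
  \ang{F(a)-F(b),c-b}\le L\big(\omega_H(b,a)+\omega_H(c,b)\big).
\]
\end{definition}

\citet{vb} call an operator $\delta$ \emph{conservative} if its integral around
every closed curve lies in $[-\delta,\delta]$. They call $F$ $\delta$
\emph{co-conservative} with respect to $LH$ if $\Delta$ is $\delta$ conservative.
A weaker condition is enough for us.

\begin{definition}[Conservative on triangles]
An operator $A$ is $\delta$ conservative on triangles if
$\big|\int_a^bA+\int_b^cA-\int_a^cA\big|\le\delta$ for all $a,b,c\in\cz$. In
other words, deleting an intermediate vertex of a path $P$ changes $\int_PA$ by
at most $\delta$.
\end{definition}

\section{Mirror-Free Mirror Prox}\label{sec:alg}

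We recall the algorithm and then state its guarantees. The proximal step is
\[
  \Prox_H(a,b)=\{z'\in\cz:\ \ang{F(b)+L(H(z')-H(a)),z'-u}\le0\ \ \forall u\in\cz\}.
\]
As in \citet{vb}, the steps are assumed to exist. The results hold for any choice
among them.

\begin{algorithm}[H]
  \KwIn{$z_1\in\cz$, operators $F$ and $H$, $L>0$, $K\ge1$.}
  \For{$k=1$ \KwTo $K$}{
    $\zh\in\Prox_H(z_k,z_k)$\\
    $z_{k+1}\in\Prox_H(z_k,\zh)$
  }
  \Return{$\zout=\frac1K\sum_{k=1}^K\zh$}
  \caption{MFMP \citep{vb}}
\end{algorithm}

Given a comparison point $z\in\cz$, the iterates define two paths from $z_1$ to
$z$, one with the half steps and one without:
\[
  P=(z_1,z_{\frac32},z_2,\dots,z_{K+\frac12},z_{K+1},z),
  \qquad
  Q=(z_1,z_2,\dots,z_{K+1},z).
\]
Each update bounds a part of the regret by the amount that a Riemann sum gains
when the new iterate is inserted into a path. Adding up these gains yields our
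key lemma.

\begin{lemma}[Regret and Riemann sums]\label{lem:sums}
For arbitrary operators $F$ and $H$, with $\Delta=LH-F$, and for every $z\in\cz$,
\[
  \sum_{k=1}^K\ang{F(\zh),\zh-z}\le S_\Delta(P)+S_F(Q)-L\ang{H(z_1),z-z_1}.
\]
\end{lemma}

Under relative smoothness, both sums belong to monotone operators, and these
operators add up to $LH$. Replacing the sums by integrals and straightening the
paths gives the main theorem.

\begin{theorem}[Relatively smooth operators]\label{thm:smooth}
Let $F$ be monotone and $L$-relatively smooth with respect to $H$. Let $LH-F$ be
$\delta_1$ conservative on triangles and $H$ be $\delta_2$ conservative on
triangles. Then, for all $K\ge1$ and $z_1,z\in\cz$,
\[
  \ang{F(z),\zout-z}\le\frac LK\,\omega_H(z,z_1)+\delta_1+L\delta_2.
\]
\end{theorem}

Monotonicity of $F$ is a standing assumption of \citet{vb}, stated in their
introduction and used in their proof. Example~\ref{eg:monotone} shows that it is
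needed. The lemma also handles their second condition.

\begin{theorem}[Relatively Lipschitz operators]\label{thm:lip}
Let $F$ be monotone and $L$-relatively Lipschitz with respect to $H$, and let $H$
be $\delta$ conservative on triangles. Then, for all $K\ge1$ and $z_1,z\in\cz$,
\[
  \ang{F(z),\zout-z}\le\frac LK\,\omega_H(z,z_1)+2L\delta.
\]
\end{theorem}

We now compare Theorem~\ref{thm:smooth} with the original. The proof in
\citet[Appendix~B]{vb} interchanges the names of $\delta_1$ and $\delta_2$. In
the notation of their statement, it ends with the error $\delta_1+3L\delta_2$,
which Theorem~\ref{thm:smooth} improves. Their statement has this error divided
by $L$, and that form also follows.

\begin{corollary}[Theorem~3.2 of Vyas and Bullins, as printed]\label{cor:printed}
Let $F$ be monotone and $L$-relatively smooth with respect to $H$. Suppose that
the integrals of $LH-F$ and $H$ around every closed curve in $\cz$ are at most
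$\delta_1$ and $\delta_2$, respectively, in absolute value. Then, for all $K\ge1$
and $z_1,z\in\cz$,
\begin{equation}\label{eq:printed}
  \ang{F(z),\zout-z}\le\frac LK\,\omega_H(z,z_1)+\frac{\delta_1}{L}+3\delta_2.
\end{equation}
\end{corollary}

\begin{proof}
A triangle traversed $n$ times is a closed curve, so Theorem~\ref{thm:smooth}
applies with $\delta_1/n$ and $\delta_2/n$. Letting $n\to\infty$ gives
\eqref{eq:printed}, even without its last two terms.
\end{proof}

Thus a bound on all closed curves forces exact conservativeness. The bound on
triangles does not: on a compact domain, every continuous operator satisfies it
for some finite $\delta$. Appendix~\ref{app:alg} contains the proofs of the lemma
and the two theorems.

\section{Examples and Analysis}\label{sec:examples}

This section examines the hypotheses and the constants. Nothing in
Section~\ref{sec:alg} depends on it.

\subsection{Examples}

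\begin{example}\label{eg:monotone}
Let $\cz=\R$, $F(z)=-z$, $H(z)=z$, $L=1$ and $z_1=0$. Every hypothesis of
Theorem~\ref{thm:smooth} other than monotonicity of $F$ holds, with
$\delta_1=\delta_2=0$. All iterates are $0$, so the conclusion would read
$z^2\le z^2/(2K)$, which is false for $z\ne0$.
\end{example}

\citet{vb} define line integrals through one-to-one parameterizations, so their
loop bounds may also be read as concerning \emph{simple} closed curves only.
Theorems~\ref{thm:smooth} and~\ref{thm:lip} still apply under this reading,
because a triangle is either simple or degenerate, and in the latter case its
integral is zero. The printed constant, however, can then be wrong.

\begin{example}\label{eg:plane}
Let $L>1$ and $c>L/(L-1)$. Let $\cz$ be the convex hull of $(1,0)$, $(1,1)$ and
$(0,1)$, and let $F(u,v)=c\,(v,-u)$ and $H(z)=z/L$. The hypotheses of
Corollary~\ref{cor:printed} hold for simple closed curves with $\delta_1=c$ and
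$\delta_2=0$. For $K=1$, $z_1=(1,0)$ and $z=(0,1)$,
\[
  \ang{F(z),\zout-z}=c,\qquad L\,\omega_H(z,z_1)=1.
\]
Since $c>1+c/L$, inequality \eqref{eq:printed} fails.
\end{example}

Here Theorem~\ref{thm:smooth} gives the bound $1+c$. Letting $c\to\infty$ shows
that the coefficient of $\delta_1$ in that theorem cannot be lowered.

\subsection{Analyzing the Printed Constant}

Example~\ref{eg:plane} is planar and has $L>1$. Both features are necessary.

\begin{theorem}\label{thm:simple}
Let $F$ and $H$ be continuous and satisfy the hypotheses of
Corollary~\ref{cor:printed} for simple closed curves only. If $L\le1$ or
$\dim\cz\ne2$, then \eqref{eq:printed} holds.
\end{theorem}

Example~\ref{eg:plane} and Theorem~\ref{thm:simple} are proved in
Appendix~\ref{app:examples}.

\section{Conclusion}

We have derived the guarantees of mirror-free mirror prox by comparing two
Riemann sums with their integrals. In this view, the error term is the cost of
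straightening the path of the iterates. We bounded that cost one triangle at a
time, and it would be interesting to find natural classes of operators for which
the signed contributions of the triangles cancel.

\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

\textbf{Proof of Lemma~\ref{lem:sums}}
\begin{proof}
Test the first update at $u=z_{k+1}$, substituting $LH=F+\Delta$, and test the
second at $u=z$:
\begin{align*}
  \ang{F(\zh),\zh-z_{k+1}}&\le\ang{\Delta(\zh)-\Delta(z_k),\,z_{k+1}-\zh},\\
  \ang{F(\zh),z_{k+1}-z}&\le L\ang{H(z_{k+1})-H(z_k),\,z-z_{k+1}}.
\end{align*}
By the definition of $S_A$, inserting a vertex $b$ between consecutive vertices
$a$ and $c$ adds $\ang{A(b)-A(a),c-b}$ to it. The path $P$ arises from $Q$ by
inserting the half steps, and $Q$ arises from $(z_1,z)$ by inserting
$z_2,\dots,z_{K+1}$ in turn just before $z$. Summed over $k$, the two right-hand
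sides therefore equal
\[
  S_\Delta(P)-S_\Delta(Q)
  \qquad\text{and}\qquad
  S_{LH}(Q)-L\ang{H(z_1),z-z_1}.
\]
Add them and use $S_{LH}-S_\Delta=S_F$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
As $F$ is monotone, $\ang{F(z),\zh-z}\le\ang{F(\zh),\zh-z}$ for each $k$. Hence
\begin{align*}
  &K\ang{F(z),\zout-z}+L\ang{H(z_1),z-z_1}\\
  &\qquad\le S_\Delta(P)+S_F(Q)
    &&\text{by Lemma~\ref{lem:sums}}\\
  &\qquad\le\int_P\Delta+\int_QF
    &&\text{by \eqref{eq:lower} for $\Delta$ and $F$}\\
  &\qquad\le\int_QLH+K\delta_1
    &&\text{deleting the half steps from $P$}\\
  &\qquad\le\int_{z_1}^zLH+K\delta_1+KL\delta_2
    &&\text{deleting $z_2,\dots,z_{K+1}$ from $Q$.}
\end{align*}
Subtract $L\ang{H(z_1),z-z_1}$ and divide by $K$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:lip}}
\begin{proof}
Taking $a=b$ in Definition~\ref{def:lip} shows that $\omega_H\ge0$. By the
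insertion rule above and relative Lipschitzness,
\begin{align*}
  S_F(Q)-S_F(P)&=\sum_{k=1}^K\ang{F(z_k)-F(\zh),z_{k+1}-\zh}\\
  &\le L\sum_{k=1}^K\big(\omega_H(\zh,z_k)+\omega_H(z_{k+1},\zh)\big)
     +L\,\omega_H(z,z_{K+1})\\
  &=\int_PLH-S_{LH}(P).
\end{align*}
Adding $S_{LH}(P)$ to both sides and deleting the $2K$ intermediate vertices of
$P$ gives
\[
  S_\Delta(P)+S_F(Q)\le\int_PLH\le\int_{z_1}^zLH+2KL\delta.
\]
Combine this with the first inequality of the chain in the previous proof, which
used only Lemma~\ref{lem:sums} and the monotonicity of $F$.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\textbf{Proof of the statement in Example~\ref{eg:plane}}
\begin{proof}
The operator $F$ is linear and skew-symmetric, so $F$ and $\Delta(z)=z-F(z)$ are
monotone. The operator $H$ is a gradient, so $\delta_2=0$. By Green's theorem,
the integral of $\Delta$ around a simple closed curve has absolute value $2c$
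times the enclosed area. This area is at most $\frac12$, so we may take
$\delta_1=c$.

Since $LH$ is the identity, $\Prox_H(a,b)$ is the Euclidean projection of
$a-F(b)$ onto $\cz$. Thus $\zout=z_{\frac32}$ is the projection of $(1,c)$, which
is $(1,1)$ because $c>1$. It follows that
$\ang{F(z),\zout-z}=\ang{(c,0),(1,0)}=c$, while
$L\,\omega_H(z,z_1)=\frac12\|z-z_1\|^2=1$.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:simple}}
\begin{proof}
If $L\le1$, then $\delta_1+L\delta_2\le\delta_1/L+3\delta_2$ and
Theorem~\ref{thm:smooth} gives the claim. If $\dim\cz\ne2$, we show that each
$A\in\{\Delta,H\}$ has integral zero around every triangle, so that
Theorem~\ref{thm:smooth} applies with no error term. This is clear for degenerate
triangles, which settles the case $\dim\cz\le1$.

Let $\dim\cz\ge3$. Let $\gamma$ be a piecewise linear, $1$-periodic
parameterization of a nondegenerate triangle that goes around once per period.
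Let $g$ be the centroid of the triangle, and choose $p\in\cz$ outside its plane.
For an integer $n\ge1$ and $0<\eta<1/n$, consider the spiral
\[
  r(t)=(1-\eta t)\gamma(t)+\eta t\,p,\qquad 0\le t\le n.
\]
It is injective, since its distance from the plane strictly increases, and it
lies on the lateral faces of the tetrahedron with the triangle as base and $p$ as
apex. Close it with the path
$\big(r(n),\ (1-\eta n)g+\eta n\,p,\ g,\ r(0)\big)$, which meets those faces only
at its endpoints. The result is a simple closed curve in $\cz$.

As $\eta\to0$, we have $r\to\gamma$ and $r'\to\gamma'$ uniformly on each piece,
and the closing path tends to $(\gamma(0),g,g,\gamma(0))$, along which the
integral is zero. By continuity of $A$, the integral around the closed curve
tends to $nI$, where $I$ is the integral of $A$ once around the triangle. Hence
$n|I|\le\max\{\delta_1,\delta_2\}$ for every $n$, and so $I=0$.
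\end{proof}

\end{document}
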